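\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sec}{\widehat{\sigma_K(\mathcal X)}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Secant Formula for the Local Learning Coefficient via Transcendence Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The local learning coefficient (LLC), the volume-scaling exponent of a loss near a minimum, is the basic complexity measure of singular learning theory. Cullen, Estan-Ruiz, Danait and Li showed that at a generic solution of a shallow quadratic network it equals half the dimension of a secant variety. Existing proofs first identify this dimension with the rank of a Jacobian, and then convert the rank into an LLC through a normal form for the parameter map. We give a proof that goes from dimension to volume directly. It rests on one inequality: near a generic point, a polynomial that depends algebraically on others varies at most a constant times as much as they do. Applying this twice gives coordinates in which the near-optimal set lies between two products of balls. The argument holds for every polynomial parameter map, and quotes only the inverse function theorem and the fact that transcendence degree is well defined.
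\end{abstract}

\section{Introduction}\label{sec:intro}

Grokking is the delayed onset of generalisation in a network that already fits its training data \cite{power}. Cullen et al.~\cite{cullen} interpret it as a move between basins of the loss, and compare basins by their local learning coefficient $\lambda$. Their main theorem \cite[Theorem~4.1]{cullen} evaluates $\lambda$ at a generic solution of a quadratic network of width $K$:
\begin{equation}\label{eq:secant}
    \lambda=\tfrac12\dim\Sec,
\end{equation}
where $\Sec$ is the cone over the $K$-th secant variety of the variety $\mathcal X$ of single neurons.

The left side of \eqref{eq:secant} describes a volume, while the right side counts algebraically independent polynomials. The proofs known to us connect them through a third quantity, the rank of the Jacobian of the parameter map, and need a theorem for each link. Terracini's lemma or generic smoothness leads from dimension to rank. The submersion or constant rank theorem then leads from rank to volume.

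We instead use the algebraically independent polynomials themselves as coordinates. Every other coefficient of the network satisfies a polynomial equation over them, and a first-order expansion of that equation bounds its contribution to the loss. The same expansion, applied to the weights, shows that the proposed coordinates form a chart.

\paragraph{Contributions.}
\begin{itemize}
    \item In Section~\ref{sec:llc}, we state the formula for an arbitrary polynomial parameter map and deduce the theorem of \cite{cullen}, for defective and non-defective architectures alike.
    \item In Section~\ref{sec:regimes}, we specialise to linearised models and to the inputs of modular addition.
    \item In Appendix~\ref{app:proof}, we give the complete proof, which consists of one lemma and three short steps. It uses no result of \cite{cullen}.
\end{itemize}

\section{Background}\label{sec:background}

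\subsection{The Local Learning Coefficient}

\textbf{Volume scaling and the LLC.}
Let $\theta^*\in\R^n$ be a local minimiser of a population loss $L$. For any function $g$ of the parameters, write $\Delta g:=g(\theta)-g(\theta^*)$. We write $a\asymp b$ if $ca\le b\le Ca$ for constants $c,C>0$. Given a prior density $\varphi$ and a sufficiently small neighbourhood $U$ of $\theta^*$, set
\[
    \Vol(\varepsilon):=\int_{\{\theta\in U\,:\,\Delta L\le\varepsilon\}}\varphi(\theta)\,d\theta .
\]
The LLC $\lambda$ and its multiplicity $m$ are the exponents in
\[
    \Vol(\varepsilon)\asymp\varepsilon^{\lambda}(-\log\varepsilon)^{m-1},\qquad\varepsilon\to0;
\]
see \cite{watanabe,lau} and \cite[Section~2.1]{cullen}. We estimate $\Vol(\varepsilon)$ directly, so we do not need the general theorem that such exponents exist.

\subsection{Related work}

\textbf{The secant formula.}
The proof in \cite[Appendices~F and~G]{cullen} removes the scaling symmetry of each neuron, computes the tangent spaces of the one-neuron variety, and sums them with Terracini's lemma. It then uses the co-area formula to transfer the zeta function of the loss to the secant variety, where the model is regular.

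\textbf{Generic learning coefficients.}
The closest work, and the shortest earlier proof we know, is that of Graziani \cite[Theorem~2.1]{graziani}. For polynomial networks observed in Gaussian noise, his argument gives half the dimension, with multiplicity one, at every interior parameter of maximal Jacobian rank. It takes as known that this rank equals the dimension, straightens both source and target with the analytic constant rank theorem, and finishes with Lin's rules for log canonical thresholds \cite{lin}. That argument adapts readily to Theorem~\ref{thm:main}, so our contribution is the proof and not the statement. Our final volume count is the counterpart of his last step. The saving lies in the other two inputs, both of which Lemma~\ref{lem:key} replaces. Drton et al.~\cite[Lemma~3.4]{drton} obtain the corresponding generic value for factor analysis from generic smoothness.

\textbf{Algebraic independence.}
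Differentiating a relation of least degree is the classical device behind the Jacobian criterion for algebraic independence; see \cite{ehrenborg} and \cite[Section~3.10]{humphreys}. It is also classical that a transcendence basis gives local coordinates at a generic point. Lemma~\ref{lem:key} is the same device, stated for increments instead of differentials. In that form it bounds the loss itself, and no normal form for the parameter map is needed afterwards.

\section{Problem Set-up}\label{sec:setup}

\subsection{Polynomial maps and dimension}

Polynomials $u_1,\dots,u_k\in\R[\theta]$ are \emph{algebraically independent} if no non-zero polynomial $P$ satisfies $P(u_1,\dots,u_k)\equiv0$. In a finite family of polynomials, all maximal algebraically independent subfamilies have the same size, namely the transcendence degree of the field that the family generates \cite[Chapter~VIII, \S1]{lang}.

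Let $\Phi=(\Phi^1,\dots,\Phi^M):\R^n\to\R^M$ be a polynomial map, and let $Z$ be the Zariski closure of its image. A polynomial $P$ vanishes on $Z$ exactly when $P(\Phi)\equiv0$, so the function field of $Z$ is $\R(\Phi^1,\dots,\Phi^M)$. The dimension of $Z$ is, by definition, the transcendence degree of this field:
\begin{equation}\label{eq:dim}
    \dim Z=\text{the size of any maximal algebraically independent subfamily of }\Phi^1,\dots,\Phi^M.
\end{equation}
Working over $\mathbb C$ gives the same number, as the real and imaginary parts of a relation are again relations. A statement holds for \emph{generic} $\theta^*$ if it holds outside the zero set of some non-zero polynomial. Finitely many such statements hold simultaneously at generic points, and these points form a dense open set.

\subsection{Model architecture}

A quadratic network with $d$ inputs, $p$ outputs and width $K$ has parameters $\theta=(w_j,v_j)_{j=1}^K$, where $w_j\in\R^d$ and $v_j\in\R^p$. Its output and its coefficient tensor are
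\[
    f_\theta(x)=\sum_{j=1}^K v_j\,(w_j^\top x)^2,
    \qquad
    \Phi_p(\theta)=\sum_{j=1}^K v_j\otimes(w_jw_j^\top)\in\R^p\otimes\operatorname{Sym}(\R^{d\times d}).
\]
The tensors $v\otimes(ww^\top)$ are called \emph{atoms}, and $\mathcal X$ is the projective variety they define. The cone $\Sec$ is the Zariski closure of the set of linear combinations of $K$ atoms. Scalars can be absorbed into the $v_j$, so this set is the image of $\Phi_p$. Hence $Z=\Sec$ when $\Phi=\Phi_p$.

\paragraph{Standard assumptions.}
As in \cite{cullen}, the prior density is positive and continuous at $\theta^*$. We call the loss \emph{regular in $\Phi$} at $\theta^*$ if
\begin{equation}\label{eq:regular}
    \Delta L\asymp\|\Delta\Phi\|^2\qquad\text{for $\theta$ near $\theta^*$.}
\end{equation}

\section{The LLC for Quadratic Networks}\label{sec:llc}

The only property of $\Phi_p$ that we need is that it is polynomial. We select a maximal algebraically independent family $u$ of its entries, and complete it with some of the weights $z$ to a transcendence basis of $\R(\theta)$. Near a generic point, $u$ controls $\Phi_p$ and $(u,z)$ controls $\theta$. So $(u,z)$ is a chart in which $\Delta L\asymp\|\Delta u\|^2$, which yields the following formula.

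\begin{theorem}\label{thm:main}
Let $\Phi:\R^n\to\R^M$ be a non-constant polynomial map, and let $r$ be the dimension of the Zariski closure of its image. Assume one of the following:
\begin{enumerate}
    \item[(a)] $\theta^*$ is generic, the excluded set depending only on $\Phi$;
    \item[(b)] the Jacobian $J\Phi(\theta^*)$ has rank $r$.
\end{enumerate}
If the loss is regular in $\Phi$ at $\theta^*$, then $\Vol(\varepsilon)\asymp\varepsilon^{r/2}$. That is, $\lambda=r/2$ and $m=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

The architecture $(d,p,K)$ is called \emph{non-defective} when $\Sec$ has dimension $\min\{K(d+p-1),\,pd(d+1)/2\}$. Taking $\Phi=\Phi_p$ gives Theorem~4.1 and Corollary~4.2 of \cite{cullen}.

\begin{corollary}[Secant formula]\label{cor:secant}
Let $\theta^*$ be a generic parameter of a quadratic network, or any parameter with $\rank J\Phi_p(\theta^*)=\dim\Sec$. If the loss is regular in $\Phi_p$ at $\theta^*$, then $\lambda=\frac12\dim\Sec$. For a non-defective architecture, this reads
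\[
    \lambda=\min\left\{\frac{K(d+p-1)}{2},\ \frac{p\,d(d+1)}{4}\right\}.
\]
\end{corollary}

\begin{remark}[Comparison of hypotheses]\label{rmk:hyp}
The theorem of \cite{cullen} assumes that (1) all $w_j$ and $v_j$ are non-zero; (2) the atoms are in general position and $y=\Phi_p(\theta^*)$ is a generic smooth point of $Z=\Sec$; and (3) the hypotheses of their reparametrisation theorem hold. The last condition says that $\Phi_p$ is a submersion onto $Z$ at $\theta^*$, that $L=\widetilde L\circ\Phi_p$, and that the model on $Z$ is regular, so that $\widetilde L$ has a non-degenerate minimum at $y$. (Regularity is stated in their Corollary~F.2 and used in the proof of their Theorem~F.1. Section~\ref{sec:modular} shows that it cannot be omitted.)

These hypotheses imply ours. A chart of $Z$ at the smooth point $y$ is locally bi-Lipschitz, so Taylor's formula gives $\widetilde L(y')-\widetilde L(y)\asymp\|y'-y\|^2$ for $y'\in Z$ near $y$. Setting $y'=\Phi_p(\theta)$ gives \eqref{eq:regular}. Case~(a) is then their statement for generic parameters \cite[Theorem~G.9]{cullen}. Moreover, a submersion onto $Z$ has rank $\dim Z$. Case~(b) therefore covers every individual point satisfying (1)--(3), however general position is interpreted.
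\end{remark}

\section{Linearised Models and Modular Addition}\label{sec:regimes}

\subsection{The NTK regime}

Consider the linearised model $f_\theta(x)=f_{\theta_0}(x)+\phi(x)^\top\theta$. Suppose that its population loss is $C^2$, with Hessian $\mathcal I=\E[\omega(X)\phi(X)\phi(X)^\top]\ne0$ at a minimiser, for a weight $\omega>0$. If $\mathcal I\xi=0$, then $\phi(X)^\top\xi=0$ almost surely, so $L$ is invariant under translation by $\ker\mathcal I$. On the orthogonal complement its Hessian is positive definite. Hence $L$ is regular in the linear map $\Phi(\theta)=\mathcal I\theta$, and case~(b) gives $\lambda=\frac12\rank\mathcal I$. This recovers \cite[Theorem~5.1]{cullen}.

\subsection{Modular addition}\label{sec:modular}

Suppose that the inputs have finite fourth moments and that the quadratic network $f_{\theta^*}$ is the true regression function. For squared loss,
\[
    \Delta L=\tfrac12\,\E\|f_\theta(X)-f_{\theta^*}(X)\|^2=\|A\,\Delta\Phi_p\|^2
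\]
for a linear map $A$ determined by the law of $X$. If no non-zero quadratic form vanishes on the support of $X$, then $A$ is injective and Corollary~\ref{cor:secant} applies. In any case the loss is regular in $A\Phi_p$, so Theorem~\ref{thm:main} can be applied to that map instead.

The distinction matters for modular addition, where $d=2p$ and the inputs are the one-hot pairs $[e_a;e_b]$. On these inputs the output is unchanged both by $(w_j,v_j)\mapsto(\alpha w_j,\alpha^{-2}v_j)$ and by $w_j\mapsto w_j+t[\mathbf 1;-\mathbf 1]$. When all $v_j\neq0$, these symmetries give $2K$ independent vectors in the kernel of $J(A\Phi_p)$, whose rank is therefore at most $3pK-2K$. By Theorem~\ref{thm:main} and Remark~\ref{rmk:rank}, a generic true parameter has
\[
    \lambda\le\tfrac12K(3p-2).
\]
The value $\frac12K(3p-1)$ of \cite[Corollary~5.4]{cullen} thus depends on regularity in $\Phi_p$, which these inputs do not provide.

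\section{Conclusion}

The secant formula follows from taking a transcendence basis as a coordinate system. One inequality shows both that the basis is a chart and that its first $\dim\Sec$ members control the loss. Neither the tangent spaces of the secant variety nor the symmetries of the network enter the proof, so it applies unchanged to deeper polynomial networks and to networks with biases.

\textbf{Limitations.}
Like the original theorem, our result does not decide which architectures are defective. It also says nothing about parameters at which the Jacobian drops rank, and trained networks may lie at such points.

\appendix

\section{Proof of the Main Theorem}\label{app:proof}

\subsection{Algebraic dependence bounds increments}

\begin{lemma}\label{lem:key}
Let $u=(u_1,\dots,u_k)$ be algebraically independent polynomials in $\theta$, and let $g$ be a polynomial such that $(u,g)$ is algebraically dependent. Then, for generic $\theta^*$,
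\[
    |\Delta g|=O(\|\Delta u\|)\qquad\text{as }\theta\to\theta^*.
\]
\end{lemma}

\begin{proof}
Choose a non-zero polynomial $P(s,t)$ with $P(u,g)\equiv0$, of least degree in $t$. This degree is positive because $u$ is independent, so $\partial_tP\neq0$. By minimality, $h:=(\partial_tP)(u,g)$ is a non-zero polynomial in $\theta$. Expanding $P$ about $(u(\theta^*),g(\theta^*))$ gives
\[
    0=h(\theta^*)\,\Delta g+O(\|\Delta u\|)+O(|\Delta g|^2).
\]
Since $\Delta g\to0$, the last term is absorbed by the first whenever $h(\theta^*)\ne0$.
\end{proof}

\subsection{Generic parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
\textbf{Step 1.} Let $u$ be a maximal algebraically independent subfamily of $\Phi^1,\dots,\Phi^M$. It has $r$ members by \eqref{eq:dim}. Extend it to a maximal independent subfamily $\Psi=(u,z)$ of $(u,\theta_1,\dots,\theta_n)$. Then $\Psi$ has $n$ members, because $\R(\theta_1,\dots,\theta_n)$ has transcendence degree $n$.

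\textbf{Step 2.} By maximality, Lemma~\ref{lem:key} applies to each pair $(u,\Phi^i)$ and to each pair $(\Psi,\theta_j)$. For generic $\theta^*$, it gives
\[
    \|\Delta\Phi\|=O(\|\Delta u\|),\qquad\|\Delta\theta\|=O(\|\Delta\Psi\|).
\]
Since $u$ consists of entries of $\Phi$, the first bound yields
\begin{equation}\label{eq:compare}
    \|\Delta\Phi\|\asymp\|\Delta u\|.
\end{equation}
In the second, put $\theta=\theta^*+t\xi$ and let $t\to0$ to obtain $\|\xi\|\le C\|J\Psi(\theta^*)\xi\|$ for all $\xi\in\R^n$. The square matrix $J\Psi(\theta^*)$ is therefore invertible. By the inverse function theorem, $(u,z)$ is a smooth chart near $\theta^*$.

\textbf{Step 3.} On a small neighbourhood $U$ of $\theta^*$, the prior has density $\varphi/|\det J\Psi|\asymp1$ in this chart, and $\Delta L\asymp\|\Delta u\|^2$ by \eqref{eq:regular} and \eqref{eq:compare}. So, for small $\varepsilon$, the image of $\{\theta\in U:\Delta L\le\varepsilon\}$ under $\Psi$ lies between two sets of the form
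\[
    \{\|\Delta u\|\le c\sqrt\varepsilon\}\times\{\|\Delta z\|\le c'\}\subset\R^r\times\R^{n-r},
\]
with $c,c'>0$ independent of $\varepsilon$. The volume of each is a constant times $\varepsilon^{r/2}$. Hence $\Vol(\varepsilon)\asymp\varepsilon^{r/2}$.
\end{proof}

\begin{remark}\label{rmk:rank}
Restricting \eqref{eq:compare} to lines through $\theta^*$ shows that $J\Phi(\theta^*)$ and $Ju(\theta^*)$ have the same kernel. So $J\Phi$ has rank $r$ at generic points. The equality of rank and dimension, an input to the earlier proofs, is here a by-product.
\end{remark}

\begin{example}
For $(d,p,K)=(2,1,1)$ and $w=(a,b)$, the parameter map is $\Phi=(va^2,vab,vb^2)$. Take $u=(\Phi^1,\Phi^2)$ and $z=a$. The relations needed in Step~2 are
\[
    u_1\Phi^3=u_2^2,\qquad u_1b=u_2z,\qquad z^2v=u_1,
\]
for which $h$ equals $u_1$, $u_1$ and $z^2$ respectively. For a regular loss, the proof gives $\lambda=1$ wherever $va\neq0$.
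\end{example}

\subsection{All parameters of maximal rank}

The remaining case follows from the same lemma by continuity.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Choose $r$ entries $u$ of $\Phi$ and $n-r$ entries $z$ of $\theta$ whose gradients at $\theta^*$ form a basis of $\R^n$. Then $(u,z)$ is a chart taking a neighbourhood of $\theta^*$ onto an open box. The values of $u$ fill an open set, so $u$ is algebraically independent, and by \eqref{eq:dim} it is a maximal such subfamily of $\Phi$. By Lemma~\ref{lem:key}, moving slightly from a generic point with $u$ fixed does not change $\Phi$. Thus $\partial\Phi/\partial z$ vanishes on a dense subset of the box, and hence on all of it. So $\Phi$ is a smooth function of $u$ alone there, which gives \eqref{eq:compare} at $\theta^*$. Step~3 now applies unchanged.
\end{proof}

\end{document}
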